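# Polynomial-Time Planning with Factored Linear Models, and Fixed Points of $\ell_p$-Contractions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the cost of planning with factored linear models, whose compressed transition matrices may have negative entries. Such a model defines a policy whenever its compressed Bellman operator is a contraction in a Banach lattice norm. Value iteration, however, can take about $1/(1-\gamma)$ steps, which is exponential in the encoding length of the discount factor $\gamma$. We show that for every fixed rational $1\le p<\infty$, models that satisfy the standard non-expansion assumption in a weighted $L^p$ norm can be solved exactly in polynomial time. The supremum norm case is equivalent to solving simple stochastic games.

The main step uses nothing about the model. For every fixed rational $1<p<\infty$, we give a deterministic algorithm that finds the fixed point of an arbitrary $\ell_p$-contraction of $\mathbb R^n$, given as a black box, to accuracy $\varepsilon$ in time polynomial in $n$, $\log(1/\varepsilon)$ and $\log(1/(1-\gamma))$. For general $p$, such a bound was previously known for the number of queries, but not for the running time.

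## 1 Introduction

Many methods in model-based reinforcement learning replace a large Markov decision process by a small model and plan in that model. Examples include kernel smoothing (Ormoneit and Sen, 2002), stochastic factorization (Barreto et al., 2011) and embeddings into a reproducing kernel Hilbert space (Grünewälder et al., 2012). Yao et al. (2014) unified them as *factored linear models*. Ávila Pires and Szepesvári (2016) bounded the error of the resulting policy. They also showed that the policy is well defined once the Bellman operator on the compressed space is a contraction, and they allowed any Banach lattice norm for this purpose.

The class is attractive because planning should take time polynomial in the size of the model. The algorithm that comes with the contraction property is value iteration, whose cost grows linearly with $1/(1-\gamma)$. When the compressed matrices are stochastic, linear programming reduces this dependence to a polynomial in $\log(1/(1-\gamma))$. Negative entries destroy the monotonicity on which the linear program rests, and only the contraction property is left. Is contraction enough for polynomial-time planning?

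This is an instance of an older question about Banach's fixed point theorem. Fixed points of Euclidean contractions can be computed by the ellipsoid method (Sikorski et al., 1993; Huang et al., 1999). For other $\ell_p$ norms, the problem was one of the motivating examples for the complexity classes CLS and UEOPL (Daskalakis and Papadimitriou, 2011; Fearnley et al., 2020). Chen et al. (2024) and Haslebacher et al. (2025) showed that polynomially many evaluations of the map suffice, but left open whether the evaluation points can be found efficiently.

**Contributions.** We give a polynomial-time algorithm for black-box $\ell_p$-contractions, for every fixed rational $1<p<\infty$ (Theorem 2). It yields exact polynomial-time planning for factored linear models in every weighted $L^p$ norm with fixed rational $1\le p<\infty$ (Theorem 3). An elementary reduction shows that the remaining case, $p=\infty$, is equivalent to simple stochastic games (Proposition 4).

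The proof has two new ingredients. The first computes a distribution that behaves like a fixed point against *most* translates of the function $\operatorname{sgn}(t)|t|^{p-1}$, with exponentially small error (Proposition 7). The second shows that the exceptional translates do no harm when the coordinates are suitably scaled (Proposition 8). The degree of the resulting polynomial depends on $p$ and is large, so the result concerns complexity and is not a practical method.

Section 2 gives the background, Section 3 describes the models, and Section 4 states the assumptions. Section 5 contains the results and the main proofs, and Section 6 discusses what remains open. Technical lemmas are proved in the appendices.

## 2 Markov Decision Processes, Norms and Computation

**Markov decision processes.** An MDP has a state space $\mathcal X$, a finite action set $\mathcal A$, transition kernels $\mathcal P^a$, rewards $r^a$ and a discount factor $\gamma\in[0,1)$. Its optimal value function solves $V=\max_a(r^a+\gamma\mathcal P^aV)$. Maxima and absolute values of functions and vectors are taken pointwise.

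**Norms.** For positive weights $\rho$, let $\|w\|_{\rho,p}=(\sum_i\rho_i|w_i|^p)^{1/p}$. We write $\|w\|$ for the unweighted $\ell_p$ norm. For $1<p<\infty$, define
$$\psi(t)=\operatorname{sgn}(t)\,|t|^{p-1},$$
and apply $\psi$ to vectors coordinatewise. Then $\langle v,\psi(v)\rangle=\|v\|^p$, and Hölder's inequality gives
$$|\langle u,\psi(v)\rangle|\le\|u\|\,\|v\|^{p-1}.\tag{1}$$
We write $t_+=\max(t,0)$ and $t_-=\max(-t,0)$. The Lebesgue measure of $B\subset\mathbb R$ is $|B|$.

**Computation.** Time is counted in bit operations. An *oracle* for a map takes a rational point and an integer $b$, and returns each coordinate of the value with error at most $2^{-b}$. The exponent $p$ is a fixed rational number. The constants $C,c>0$ and the degrees of all polynomials depend only on $p$.

All algorithms are deterministic. To *compute a random vector* means to list finitely many rational points together with their probabilities.

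## 3 Factored Linear Models

A factored linear model approximates $\mathcal P^a$ by a product $\mathcal Q^a\mathcal R$ of linear operators. Here $\mathcal R$ compresses a value function to a vector in $\mathbb R^n$, and $\mathcal Q^a$ maps such a vector to a function on $\mathcal X$. The compressed rewards and transition matrices are
$$\bar r^a=\mathcal Rr^a\in\mathbb R^n,\qquad \bar P^a=\mathcal R\mathcal Q^a\in\mathbb R^{n\times n}.$$
Planning means solving
$$u^*=T(u^*),\qquad T(u)=\max_a\,(\bar r^a+\gamma\bar P^au).\tag{2}$$
At a state $x$, the derived policy takes an action that maximizes $r^a(x)+\gamma(\mathcal Q^au^*)(x)$. This costs one inner product per action, so the difficulty of planning lies in (2).

**Example 1 (Stochastic models).** If $\mathcal R$ and all $\mathcal Q^a$ are stochastic, then (2) is the Bellman equation of an MDP with $n$ states, and linear programming solves it.

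**Example 2 (Pseudo-MDPs).** If $\mathcal R$ evaluates a function at $n$ reference states and $\mathcal Q^a$ is fitted by regression, then $\bar P^a$ usually has entries of both signs. The operator $T$ need not be monotone.

## 4 Assumptions

Our first assumption is Assumption 3 of Ávila Pires and Szepesvári (2016), written out for the mixed max-norm over a weighted $L^p$ space.

**Assumption 1 (Compressed non-expansion).** For all $w\in\mathbb R^n$,
$$\big\|\max_a|\bar P^aw|\big\|_{\rho,p}\le\|w\|_{\rho,p}.$$

For $p=\infty$ we use the unweighted supremum norm. Since $|T(u)-T(v)|\le\gamma\max_a|\bar P^a(u-v)|$, the assumption makes $T$ a $\gamma$-contraction.

For $p>2$, the assumption does not imply a Euclidean one. Take actions $(j,\pm)$ with $(\bar P^{(j,\pm)}w)_i=\pm n^{-1/p}w_j$. Assumption 1 holds with unit weights, and the policies have among their matrices $n^{-1/p}se_j^\top$ for all sign vectors $s$ and all $j$. For any positive definite $\Sigma$, some $s$ has $s^\top\Sigma s\ge\operatorname{tr}\Sigma$, and some $j$ has $(\Sigma^{-1})_{jj}\ge n/\operatorname{tr}\Sigma$. Thus one of these matrices has operator norm at least $n^{1/2-1/p}$ in the norm defined by $\Sigma$.

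The main theorem needs only the following.

**Assumption 2 (Black-box contraction).** The map $T:\mathbb R^n\to\mathbb R^n$ is given by an oracle and satisfies $\|T(u)-T(v)\|\le\gamma\|u-v\|$ for a known $\gamma<1$. Its fixed point $u^*$ satisfies $\|u^*\|_\infty\le D$ for a known integer $D\ge1$.

We use the contraction property through the classical notion of accretivity (Browder, 1967; Kato, 1967). By (1), the map $F(u)=u-T(u)$ satisfies
$$\langle F(u)-F(v),\psi(u-v)\rangle\ge(1-\gamma)\|u-v\|^p.\tag{3}$$
Call $A:\mathbb R^n\to\mathbb R^n$ *strongly accretive* if it is continuous and
$$\langle A(x)-A(y),\psi(x-y)\rangle\ge\|x-y\|^p\quad\text{for all }x,y.\tag{4}$$
By (1), and because $t^p-at^{p-1}\ge-a^p$ for $a,t\ge0$, such a map satisfies
$$\|x-y\|\le\|A(x)-A(y)\|,\qquad \langle A(x),\psi(x-y)\rangle\ge-\|A(y)\|^p.\tag{5}$$
We also need a standard existence result, proved in Appendix A.

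**Lemma 1.** Let $A$ be strongly accretive, and let $I_1,\dots,I_n$ be nonempty closed intervals, possibly unbounded. There is $y\in\prod_iI_i$ such that $A_i(y)>0$ only if $y_i=\min I_i$, and $A_i(y)<0$ only if $y_i=\max I_i$. In particular, $A$ has a zero, which is unique by (5).

## 5 Results

We first recall what is known and state the new results. The last three subsections prove the main theorem.

### 5.1 Previous results on computing fixed points

Value iteration needs $O(\log(nD/\varepsilon)/(1-\gamma))$ evaluations of $T$. Faster methods use the fact that $u^*$ is no farther from $T(x)$ than from $x$. For $p=2$, this confines $u^*$ to a halfspace, and the ellipsoid method applies (Sikorski et al., 1993; Huang et al., 1999).

For $p\ne2$, the set of points closer to $T(x)$ than to $x$ is in general not convex. Fearnley et al. (2020) gave algorithms that are polynomial when the dimension is fixed. Haslebacher et al. (2025), following the result of Chen et al. (2024) for $p=\infty$, showed for every $p$ that a query at a generalized centerpoint discards an inverse-polynomial fraction of the remaining candidates. This bounds the number of queries by a polynomial. It does not give a polynomial running time, because the centerpoint comes from a topological existence argument.

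For explicit systems of maxima and minima of affine functions, Borzechowski et al. (2024) relate unique solvability to the P-matrix linear complementarity problem. For turn-based stochastic games, a quasipolynomial algorithm has recently been announced (OpenAI, 2026). We use neither result.

### 5.2 Polynomial-time planning

**Theorem 2 (Fixed points of $\ell_p$-contractions).** Fix a rational $p$ with $1<p<\infty$. Under Assumption 2, for any $\varepsilon\in(0,1/2)$, a deterministic algorithm computes $u$ with $\|u-u^*\|\le\varepsilon$ in time polynomial in
$$n,\qquad\log\frac1{1-\gamma},\qquad\log\frac D\varepsilon .$$

The theorem also covers the usual formulation, in which $T$ maps $[0,1]^n$ to itself. We compose $T$ with the coordinatewise projection $\Pi$ onto the cube, which is a non-expansion.

If such a $T$ is only a non-expansion, we can still find $u$ with $\|T(u)-u\|\le\varepsilon$ in time polynomial in $n$ and $\log(1/\varepsilon)$. Indeed, the fixed point of $(1-\varepsilon/(2n))\,T\circ\Pi$ lies in the cube and has residual at most $\varepsilon/2$. Any point of the cube within $\varepsilon/4$ of it has residual at most $\varepsilon$.

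For factored linear models the solution is exact, and $p=1$ is included.

**Theorem 3 (Planning in $L^p(\rho)$).** Fix a rational $p$ with $1\le p<\infty$. Given rational $\bar r^a$, $\bar P^a$, $\rho$ and $\gamma<1$ in binary such that Assumption 1 holds, the solution of (2) can be computed exactly in polynomial time.

*Proof.* Let $p>1$. Rescaling coordinate $i$ by $\rho_i^{1/p}$ turns $T$ into an $\ell_p$-contraction that can be evaluated to any precision in polynomial time. The bound $\|u^*\|_{\rho,p}\le\|T(0)\|_{\rho,p}/(1-\gamma)$ supplies $D$.

Choose a maximizing action in each row of (2). This gives $u^*=\bar r^\pi+\gamma\bar P^\pi u^*$, and $I-\gamma\bar P^\pi$ is invertible by Assumption 1. By Cramer's rule, the coordinates of $u^*$ have denominators at most $2^L$, for a computable $L$ polynomial in the input length. We approximate them within $2^{-2L-2}$ by Theorem 2, and recover them by continued fractions (Grötschel et al., 1988, Section 5.1).

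Lemma 9 in Appendix B reduces the case $p=1$ to a contraction in a weighted Euclidean norm, and the same argument then applies. ∎

The supremum norm behaves differently, because negative entries can simulate an opponent. The following observation is proved in Appendix B.

**Proposition 4 (Planning in supremum norm).** Solving (2) exactly under Assumption 1 with $p=\infty$ is polynomial-time equivalent to computing the values of simple stochastic games.

### 5.3 Expected fixed points

By (3), every random vector $X$ satisfies
$$(1-\gamma)\,\mathbb E\|X-u^*\|^p\le\sum_i\mathbb E\big[F_i(X)\,\psi(X_i-u_i^*)\big].\tag{6}$$
We would like to make each term on the right exponentially small without knowing $u^*$. For a finite list of test functions this is possible, whatever the map is.

For a map $g$ on $[-a,a]^n$, define
$$g_i^\circ(x)=\begin{cases}\min(g_i(x),0)&\text{if }x_i=-a,\\ \max(g_i(x),0)&\text{if }x_i=a,\\ g_i(x)&\text{otherwise.}\end{cases}$$
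Checking signs at the two endpoints gives
$$g_i(x)\,\psi(x_i-z)\le g_i^\circ(x)\,\psi(x_i-z)\quad\text{for all }z\in[-a,a].\tag{7}$$

**Lemma 5 (Balancing).** Let $a\in(0,1]$ be rational and $\delta\in(0,1)$. Let $g:[-a,a]^n\to[-1,1]^n$ be arbitrary, and let $\phi_1,\dots,\phi_m:[-a,a]\to[-1,1]$ be $\Lambda$-Lipschitz, with $\Lambda\ge1$. Suppose that $g$ and the $\phi_j$ take computable rational values at rational points. One can compute a random vector $Y$ in $[-a,a]^n$, with at most $nm+1$ values, such that
$$\big|\mathbb E[g_i^\circ(Y)\,\phi_j(Y_i)]\big|\le\delta\quad\text{for all }i,j.$$
The number of evaluations and the length of the evaluation points are polynomial in $n$, $m$, $\log(\Lambda/\delta)$ and the length of $a$. The time is polynomial in these quantities and the cost of one evaluation.

This lemma is an application of the "ellipsoid against hope" method of Papadimitriou and Roughgarden (2008). Close relatives are the accuracy certificates of Nemirovski et al. (2010) and the expected variational inequalities of Zhang et al. (2025). Anagnostides et al. (2025) use related ideas for variational inequalities under the Minty condition. We include a proof in Appendix A.

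When $p$ is an even integer, Lemma 5 already suffices. In that case $\psi(t-z)=(t-z)^{p-1}$ is a combination of $1,t,\dots,t^{p-1}$. After scaling, (6) and (7) show that $\mathbb EY$ is exponentially close to $u^*$. We claim no priority for this special case.

For all other $p$, the translate $\psi(\cdot-z)$ is singular at $z$, and polynomial approximation near $z$ converges only at a polynomial rate. Away from $z$ it converges geometrically. To state this, divide $[-1,1]$ into $k$ equal cells $J$ with centers $c_J$. Let $s_J(t)$ be the projection of $k(t-c_J)$ onto $[-1,1]$, and define
$$\phi_{J,j}(t)=s_J(t)^j,\qquad 0\le j\le\ell .$$
For $\ell\ge1$, these functions are bounded by one and $k\ell$-Lipschitz. The next lemma is also proved in Appendix A.

**Lemma 6 (Approximation).** Let $k,\ell\ge1$ and $z\in[-1,1]$.

1. If $y\in[-1,1]$ and $|y-z|\ge2h>0$, then $s\mapsto\psi(y+hs-z)$ is within $C2^{-\ell}$ on $[-1,1]$ of a polynomial of degree at most $\ell$ whose coefficients have absolute sum at most $C$.
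2. There is a linear combination $f$ of the $\phi_{J,j}$, whose coefficients have absolute sum at most $Ck$, such that for all $t\in[-1,1]$,
$$|\psi(t-z)-f(t)|\le Ck2^{-\ell}+Ck^{1-p}\,\mathbb I\{|t-z|\le3/k\}.$$

The last term is only polynomially small. We remove its effect by using Lemma 5 twice, one call nested inside the other.

**Proposition 7 (Most translates).** Let $F:[-1,1]^n\to[-1,1]^n$ be any map given by an oracle, and let $\eta,\delta\in(0,1)$. In time polynomial in $n$, $1/\eta$ and $\log(1/\delta)$, one can compute a random vector $X$ in $[-1,1]^n$ such that, for every $i$, the set
$$B_i=\big\{z\in[-1,1]:\ \mathbb E[F_i(X)\,\psi(X_i-z)]>\delta\big\}$$
has measure at most $\eta$.

The inner call works on a box of radius $r$. Seen from outside that box, it replaces $F$ by terms on the faces of the box, and their displacement from the center gives a gain of order $r$. The outer call combines about $nk$ such boxes and makes an error of order $k^{-p}$ at a typical $z$. The gain must exceed the error, and the boxes must cover little of each axis. So we need $k^{-p}\ll r\ll1/(nk)$, which is possible because $p>1$.

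*Proof.* Since $|\psi|\le2^{p-1}$ on $[-2,2]$, we may halve $\delta$ and replace $F$ by a fixed rational approximation with values in $[-1,1]^n$. We may also take $1/\eta$ to be an integer, and it suffices to prove $|B_i|\le10\eta$. For integers $k,\ell$ chosen below, put
$$N=nk(\ell+1)+1,\qquad r=\eta/N.$$

*The inner call.* Given a rational $y\in[-1+r,1-r]^n$, apply Lemma 5 to the map $s\mapsto F(y+rs)$ on $[-1,1]^n$, with test functions $1,s,\dots,s^\ell$ and accuracy $2^{-\ell}$. Let $S$ be the output, and put $X^y=y+rS$. Define
$$\kappa_i^-=\mathbb E\big[F_i(X^y)_+\,\mathbb I\{S_i=-1\}\big],\qquad \kappa_i^+=\mathbb E\big[F_i(X^y)_-\,\mathbb I\{S_i=1\}\big],$$
and let $g_i(y)=\kappa_i^--\kappa_i^+$. Then $|g_i(y)|\le\kappa_i^-+\kappa_i^+\le1$.

Let $z\in[-1,1]$ and $t=y_i-z$, and suppose $|t|\ge2r$. The value $F_i(X^y)$ is the sum of its $\circ$-part and the two boundary terms above. By Lemma 6(1), the $\circ$-part contributes at most $C2^{-\ell}$ to the following expectation. Hence
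$$\mathbb E[F_i(X^y)\psi(X_i^y-z)]\le\kappa_i^-\psi(t-r)-\kappa_i^+\psi(t+r)+C2^{-\ell}.$$
The function $\psi$ is increasing. If $|t|\ge\eta$, then every $s\in[t-r,t+r]$ has $\eta/2\le|s|\le2$, so $\psi'(s)\ge c\eta^{p-1}$. Therefore
$$\mathbb E[F_i(X^y)\psi(X_i^y-z)]\le g_i(y)\psi(t)-c\,r\eta^{p-1}|g_i(y)|\,\mathbb I\{|t|\ge\eta\}+C2^{-\ell}.\tag{8}$$

*The outer call.* Apply Lemma 5 to $g$ on $[-1+r,1-r]^n$, with the test functions $\phi_{J,j}$ and accuracy $2^{-\ell}$. This is allowed because the lemma evaluates $g$ only at rational points and requires no continuity. The output $Y$ has at most $N$ values. Define $X$ by first drawing $Y$ and then drawing $X^Y$.

Fix $i$. Let $\mu$ be the measure $\mu(I)=\mathbb E[|g_i(Y)|\,\mathbb I\{Y_i\in I\}]$, and let $m$ be its total mass. For $|z|\le1-r$, inequality (7), Lemma 6(2) and $|g_i^\circ|\le|g_i|$ give
$$\mathbb E[g_i(Y)\psi(Y_i-z)]\le Ck2^{-\ell}+Ck^{1-p}\,\mu([z-3/k,\,z+3/k]).\tag{9}$$

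*The exceptional set.* Discard every $z\in[-1,1]$ that satisfies one of the following conditions.

- $|z|>1-r$. These points have measure $2r\le\eta$.
- $z$ is within $2r$ of a value of $Y_i$. These have measure at most $4rN=4\eta$.
- $\mu([z-3/k,z+3/k])>6m/(k\eta)$. These have measure at most $\eta$.
- $\mu([z-\eta,z+\eta])>m/2$. These have measure at most $4\eta$.

The last two bounds follow from Markov's inequality, since $\int\mu([z-h,z+h])\,dz=2hm$. For every remaining $z$, averaging (8) over $Y$ and using (9) gives
$$\mathbb E[F_i(X)\psi(X_i-z)]\le Ck2^{-\ell}+m\left(\frac{6C}{k^p\eta}-\frac{c\,\eta^p}{2N}\right).$$

Take $\ell=\lceil\log_2(Ck/\delta)\rceil$, with $C\ge2$, so that the first term is at most $\delta$. Since $N\le3nk\ell$, the second term is nonpositive once
$$k^{p-1}\ge36\,(C/c)\,n\,\ell\,\eta^{-p-1}.$$
As $p>1$ and $\ell$ is logarithmic in $k$, this holds for some $k$ polynomial in $n$, $1/\eta$ and $\log(1/\delta)$. Both calls then run in polynomial time. ∎

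### 5.4 From expected fixed points to fixed points

Proposition 7 cannot be inserted directly into (6), because $u_i^*$ may lie in $B_i$. We will compare $X$ with a nearby point that avoids all the sets $B_i$. Such a point is useful when no coordinate is held in place much more firmly than strong accretivity requires.

Let $A$ be strongly accretive with zero $x^*$. Call $A$ *$K$-loose* if $\|x^*\|\le K$ and, for each $i$, there are two points $w,w'$ with
$$\|A(w)\|\le K,\qquad\|A(w')\|\le K,\qquad|w_i-w_i'|\ge\tfrac12 .$$
We call these $2n$ points *witnesses*. The algorithm does not need to know them.

**Proposition 8 (Loose maps).** Let $A$ be strongly accretive, $K$-loose and given by an oracle. Suppose that $\|A(x)\|_\infty\le M$ on $[-K-1,K+1]^n$, where $K,M\ge2$ are known integers. Then a point within distance $1/32$ of $x^*$ can be computed in time polynomial in $n$, $K$ and $\log M$.

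The dependence on $M$ is only polylogarithmic. Thus $A$ may be exponentially large in directions that are not aligned with the axes.

*Proof.* Put $W=K+1$. For $0<s\le1$, define
$$\omega(s)=\sup\Big\{\int_B\psi'(t)\,dt:\ B\subset[-4W,4W],\ |B|\le s\Big\},$$
$$\underline\omega(s)=\inf\big\{\psi(t+s)-\psi(t):\ t,\,t+s\in[-4W,4W]\big\}.$$
Consider the two quantities $2(s/2)^{p-1}$ and $(p-1)(4W)^{p-2}s$. For $p\le2$, the first bounds $\omega(s)$ from above and the second bounds $\underline\omega(s)$ from below. For $p\ge2$, their roles are exchanged. Set
$$\epsilon_0=\frac1{96},\qquad N=\frac{2nK^p}{\epsilon_0^p},\qquad\zeta=\frac{4^{-p}}{2n}.$$
By the bounds just given, we can choose $\theta,\eta\in(0,1)$, with $1/\theta$ and $1/\eta$ polynomial in $n$ and $K$, such that
$$(N+2n)\,\omega(\theta)\le\zeta/2,\qquad 2n\,\omega(\eta)<\underline\omega(\theta/2).\tag{10}$$

Apply Proposition 7 to $x\mapsto A(Wx)/M$ and scale back. Within the stated time, we obtain $X$ in $[-W,W]^n$ and sets $B_i$ with $|B_i|\le\eta$ such that
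$$\mathbb E[A_i(X)\psi(X_i-t)]\le\epsilon_0^p/(2n)\quad\text{for }t\in[-W,W]\setminus B_i.$$
The algorithm returns $\mathbb EX$. The rest of the proof is analysis.

Let $\varphi_i(t)=\mathbb E\,\psi(t-X_i)$, and write $\varphi(z)=(\varphi_i(z_i))_i$. Each $\varphi_i$ is continuous and strictly increasing, with a zero $b_i\in[-W,W]$. Call $z\in[-W,W]^n$ *good* if $z_i\notin B_i$ for all $i$. Averaging (4) over the pair $(z,X)$ gives
$$\mathbb E\|z-X\|^p\le\langle A(z),\varphi(z)\rangle+\epsilon_0^p/2\quad\text{for every good }z.\tag{11}$$
We reach a good point from $x^*$ in two moves.

*First move: away from $b$.* Let $w^1,\dots,w^{2n}$ be the witnesses. For $\alpha\in[0,1]^{2n}$, define
$$\xi_i(t)=N\psi(t-x_i^*)+\sum_j\alpha_j\psi(t-w_i^j).$$
For each $i$, some witness has $|b_i-w_i^j|\ge1/4$. The coefficient of $\alpha_j$ in $\xi_i(b_i)$ is then at least $4^{1-p}$ in absolute value. For uniformly random $\alpha$, it follows that
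$$\Pr\big(|\xi_i(b_i)|<2\zeta\big)\le4^p\zeta=1/(2n).$$
So we can fix $\alpha$ with $|\xi_i(b_i)|\ge2\zeta$ for all $i$. Put $s_i=-\operatorname{sgn}\xi_i(b_i)$. By (10),
$$s_i\,\xi_i(b_i+s_i\theta)\le-\zeta.$$

Apply Lemma 1 to the half-lines $\{t:s_i(t-b_i)\ge\theta\}$. We obtain $y$ with $|y_i-b_i|\ge\theta$ for all $i$, and with
$$A_i(y)\ne0\quad\Longrightarrow\quad y_i=b_i+s_i\theta\ \text{ and }\ s_iA_i(y)>0.\tag{12}$$
Hence $\sum_iA_i(y)\xi_i(y_i)\le-\zeta\|A(y)\|_1$. On the other hand, (4) at $x^*$ and (5) at the witnesses give
$$\sum_iA_i(y)\xi_i(y_i)\ge N\|y-x^*\|^p-2nK^p.$$
Since $2nK^p=N\epsilon_0^p$, the two inequalities imply
$$\|y-x^*\|\le\epsilon_0,\qquad\|A(y)\|_1\le N\epsilon_0^p/\zeta.\tag{13}$$
In particular, $y\in[-W,W]^n$.

*Second move: out of the sets $B_i$.* For $\sigma\in(0,1]$, let $z_i(\sigma)$ be the unique solution $t$ of
$$\psi(y_i-t)=\sigma\varphi_i(t).\tag{14}$$
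It lies strictly between $b_i$ and $y_i$. We claim that $z(\sigma)$ is good for some $\sigma$.

The point $z_i(1)$ is at distance at least $\theta/2$ from $b_i$ or from $y_i$. In both cases $|\varphi_i(z_i(1))|\ge\underline\omega(\theta/2)$, where the second case uses (14). By monotonicity, the same bound holds on the closed interval $I$ between $z_i(1)$ and $y_i$. This interval contains every $z_i(\sigma)$.

On $I$, the function $S(t)=\psi(y_i-t)/\varphi_i(t)$ is absolutely continuous and takes values in $[0,1]$. It satisfies $S(z_i(\sigma))=\sigma$, and almost everywhere
$$|S'(t)|=\frac{\psi'(y_i-t)+S(t)\varphi_i'(t)}{|\varphi_i(t)|}\le\frac{\psi'(y_i-t)+\mathbb E\,\psi'(t-X_i)}{\underline\omega(\theta/2)}.$$
The set of $\sigma$ with $z_i(\sigma)\in B_i$ therefore has measure at most
$$\int_{B_i\cap I}|S'(t)|\,dt\le\frac{2\omega(\eta)}{\underline\omega(\theta/2)}<\frac1n.$$
A union bound over $i$ proves the claim. Fix a good point $z=z(\sigma)$.

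*Conclusion.* By (14), $\psi(y-z)=\sigma\varphi(z)$. Applying (4) to the pair $(y,z)$ gives
$$\langle A(z),\varphi(z)\rangle\le\langle A(y),\varphi(z)\rangle.$$
This holds however large $A(z)$ is, which is the reason for moving along the curve (14).

If $A_i(y)\ne0$, then $|z_i-b_i|\le\theta$ by (12), so $|\varphi_i(z_i)|\le\omega(\theta)$. By (10) and (13),
$$\langle A(y),\varphi(z)\rangle\le\omega(\theta)\,\|A(y)\|_1\le\epsilon_0^p/2.$$
Now (11) gives $\mathbb E\|z-X\|^p\le\epsilon_0^p$, and hence $\|z-\mathbb EX\|\le\epsilon_0$. Also, by (14) and Jensen's inequality,
$$\|y-z\|^p\le\sum_i|\varphi_i(z_i)|^{p/(p-1)}\le\mathbb E\|z-X\|^p\le\epsilon_0^p.$$
Together with (13), this yields $\|\mathbb EX-x^*\|\le3\epsilon_0=1/32$. ∎

### 5.5 Proof of the main theorem

The algorithm keeps a box that contains $u^*$. It regularizes the problem and tests how far the solution moves when each coordinate is pushed in both directions. If some coordinate moves little, that side of the box can be halved. If all coordinates move, the solutions are witnesses that allow us to halve the regularization.

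*Proof of Theorem 2.* We maintain a center $\hat u$ and half-widths $h_i$ with $|u_i^*-\hat u_i|\le h_i$. Initially $\hat u=0$ and $h_i=D$. Put $\bar h=\max_ih_i$. While $\bar h>\varepsilon/n$, we run the following phase, and afterwards we return $\hat u$.

*Rescaling.* With $F(u)=u-T(u)$, define
$$G_i(x)=\frac{h_i^{p-1}}{\bar h^{\,p}}\,F_i(\hat u_1+h_1x_1,\dots,\hat u_n+h_nx_n).$$
The point $u^*$ corresponds to a zero $\bar x\in[-1,1]^n$ of $G$. Inequality (3) and the fact that $F$ is 2-Lipschitz give
$$\langle G(x)-G(y),\psi(x-y)\rangle\ge(1-\gamma)\sum_i(h_i/\bar h)^p|x_i-y_i|^p,\tag{15}$$
$$\|G(x)\|\le2\|x-\bar x\|,\qquad|G_i(x)|\le2(h_i/\bar h)^{p-1}\|x-\bar x\|.\tag{16}$$

Let $\Gamma=\lceil8^pn\rceil$. For $\lambda>0$, consider the $2n$ maps
$$A^{\lambda,i,\pm}(x)=G(x)/\lambda+x\mp\Gamma e_i .$$
They are strongly accretive by (15). Denote their zeros by $x^{\lambda,i,\pm}$. Comparing with $\bar x$ in (5) gives
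$$\|x^{\lambda,i,\pm}-\bar x\|\le n+\Gamma\le2\Gamma,\qquad\|x^{\lambda,i,\pm}\|\le3\Gamma.\tag{17}$$

*One phase.* For $\lambda=1,\frac12,\frac14,\dots$, do the following.

1. Approximate all $2n$ zeros by Proposition 8. Round the $i$th coordinate of the approximation of $x^{\lambda,i,\pm}$ to the nearest multiple of $1/16$, and call the result $t_i^\pm$. Then $|t_i^\pm-x_i^{\lambda,i,\pm}|\le1/16$.
2. If $t_i^+-t_i^-\le5/8$ for some $i$, choose one such $i$. Add $h_i(t_i^++t_i^-)/2$ to $\hat u_i$, halve $h_i$, and end the phase.

*Proposition 8 applies.* We show that every map used is $12\Gamma$-loose. The bound on its zero follows from (17). For $\lambda=1$, the points $\bar x\pm e_j$ are witnesses, by (16).

Suppose the phase does not end at $\lambda$. Then $x_j^{\lambda,j,+}-x_j^{\lambda,j,-}>1/2$ for every $j$. Each point $w=x^{\lambda,j,\pm}$ satisfies $\|G(w)/\lambda\|\le4\Gamma$ by (17), so for every $i$ and either sign,
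$$\|A^{\lambda/2,i,\pm}(w)\|\le8\Gamma+3\Gamma+\Gamma=12\Gamma .$$
These points are thus witnesses at $\lambda/2$. Finally, (16) gives a bound $M$ that is polynomial in $n$ and $1/\lambda$.

*The new box contains $u^*$.* Let $v=x^{\lambda,i,\pm}-\bar x$. Take the inner product of the equation $A^{\lambda,i,\pm}(\bar x+v)=0$ with $\psi(v)$. Since
$$\langle\bar x+v,\psi(v)\rangle\ge\sum_j\big(|v_j|^p-|v_j|^{p-1}\big)\ge-n,$$
inequality (15) gives
$$\pm\Gamma\psi(v_i)\ge-n+\frac{1-\gamma}{\lambda}(h_i/\bar h)^p|v_i|^p.\tag{18}$$
As $n/\Gamma\le\psi(1/8)$, it follows that $\pm v_i\ge-1/8$. Hence
$$t_i^--\tfrac3{16}\le\bar x_i\le t_i^++\tfrac3{16}.$$
When step 2 selects $i$, this interval has length at most one and midpoint $(t_i^++t_i^-)/2$. The update is therefore valid.

*Each phase is short.* Put $\lambda_*=(1-\gamma)(8\Gamma)^{-p}$, and take $i$ with $h_i=\bar h$. By (17) and (18),
$$\frac{1-\gamma}{\lambda}|v_i|^p\le n+\Gamma(2\Gamma)^{p-1}\le(2\Gamma)^p.$$
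If $\lambda\le\lambda_*$, then $|v_i|\le1/4$ for both signs, and so $t_i^+-t_i^-\le5/8$. Every phase thus ends at some $\lambda>\lambda_*/2$. Both the number of values of $\lambda$ and $\log M$ are $O(\log(2n/(1-\gamma)))$.

*There are few phases.* We must rule out that one side is halved forever. Suppose that side $i$ is halved at $\lambda$, and write $x^\pm=x^{\lambda,i,\pm}$. Then $x_i^+-x_i^-\le3/4$, so
$$\frac{G_i(x^+)-G_i(x^-)}{\lambda}=2\Gamma-(x_i^+-x_i^-)\ge\Gamma .$$
By (16) and (17), the numerator is at most $8\Gamma(h_i/\bar h)^{p-1}$. Just before the halving, we therefore have
$$h_i\ge\bar h\,(\lambda_*/16)^{1/(p-1)}>(\varepsilon/n)\,(\lambda_*/16)^{1/(p-1)}.$$
Each side is halved $O\big(\log\frac{nD}{\varepsilon(1-\gamma)}\big)$ times.

All centers and half-widths are dyadic rationals of polynomial length. Each map $A^{\lambda,i,\pm}$ can thus be evaluated in polynomial time from the oracle for $T$. At termination, $\|\hat u-u^*\|\le n\bar h\le\varepsilon$. ∎

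## 6 Discussion and summary

The assumption under which Ávila Pires and Szepesvári (2016) proved that a factored linear model defines a policy also makes that policy computable in polynomial time, provided that the compressed norm is a weighted $L^p$ norm with $p$ finite and fixed. Positivity of the model is not needed. Their policy error bounds concern the exact solution of (2), so under their remaining assumptions they apply to the output of Theorem 3.

Theorem 2 uses neither the linearity of the factors nor the form of the maximum. It therefore applies to nonlinear compressions whenever the compressed operator is a contraction. Under Assumption 1 with $1<p<\infty$, the maximum may also be replaced by any efficiently computable rule that is 1-Lipschitz in the supremum norm over actions. Soft maxima and values of zero-sum matrix games are two such rules.

The results have limits. The algorithm must know $p$ and the weights, and it takes the contraction property as a promise. The degree of our polynomial grows without bound as $p$ approaches $1$ or $\infty$. At $p=1$, the requirements $k^{-p}\ll r\ll1/(nk)$ conflict, and we do not resolve the black-box case. A supremum norm contraction is an $\ell_p$-contraction once $p>\log n/\log(1/\gamma)$, but this value of $p$ is too large to give anything new for simple stochastic games.

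Two extensions seem worth pursuing. One is a running time that is also polynomial in $p$. The other concerns general uniformly convex Banach lattices. Our proof relies on the fact that the $i$th coordinate of $\psi(v)$ depends only on $v_i$, and the corresponding map of a general lattice does not have this property.

## Appendix A. General results

*Proof of Lemma 1.* Fix $v\in\prod_iI_i$, and intersect each $I_i$ with the interval of radius $\|A(v)\|+1$ around $v_i$. Let $\Pi$ be the coordinatewise projection onto the resulting box. By Brouwer's theorem, $x\mapsto\Pi(x-A(x))$ has a fixed point $y$. This point has the required property for the truncated intervals.

In particular, $A_i(y)\psi(y_i-v_i)\le0$ for every $i$. By (4) and (1),
$$\|y-v\|^p\le-\langle A(v),\psi(y-v)\rangle\le\|A(v)\|\,\|y-v\|^{p-1}.$$
So $\|y-v\|\le\|A(v)\|$, and no coordinate of $y$ is at an endpoint created by the truncation. ∎

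*Proof of Lemma 5.* Put $d=nm$, and let $w(x)\in[-1,1]^d$ have entries $g_i^\circ(x)\phi_j(x_i)$.

We first show that for any rational $q\in[-1,1]^d$ we can find $x$ with $\langle q,w(x)\rangle\le\delta/3$. Let $f_i=\sum_jq_{ij}\phi_j$, and choose $x_i$ as follows.

- If $f_i(-a)\ge0$, take $x_i=-a$. Then $g_i^\circ(x)f_i(x_i)\le0$.
- Otherwise, if $f_i(a)\le0$, take $x_i=a$. Again $g_i^\circ(x)f_i(x_i)\le0$.
- Otherwise $f_i$ changes sign. Bisection finds $x_i$ with $|f_i(x_i)|\le\delta/(3n)$ in $O(\log(2nm\Lambda/\delta))$ steps.

Since $|g_i^\circ|\le1$, summing over $i$ proves the claim. The length of $x$ is bounded independently of $q$.

Now run the central-cut ellipsoid method in $\mathbb R^d$, starting from a ball centered at zero that contains $[-1,1]^d$. If the current center $q$ is outside the cube, cut with a face of the cube. Otherwise, compute $x$ as above and cut with the inequality $\langle q',w(x)\rangle\ge2\delta/3$, which $q$ violates. If $w(x)=0$, return $Y=x$.

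The finite-precision ellipsoid method (Grötschel et al., 1988, Section 3.2) reaches any prescribed volume $v\in(0,1)$ in time polynomial in $d$, $\log(1/v)$ and the length of the cuts. Its last ellipsoid contains every point of the cube that satisfies all cuts. We thus obtain polynomially many points $x^t$ for which the polytope
$$\{q\in[-1,1]^d:\ \langle q,w(x^t)\rangle\ge2\delta/3\text{ for all }t\}$$
has volume less than $(\delta/(3d))^d$.

No $q$ in the cube can satisfy $\langle q,w(x^t)\rangle\ge\delta$ for all $t$. Otherwise the polytope would contain all points of the cube within supremum distance $\delta/(3d)$ of $q$, and its volume would be too large. By linear programming duality, there are convex weights $\alpha_t$ with
$$\Big\|\sum_t\alpha_tw(x^t)\Big\|_1\le\delta .$$
We find such weights by linear programming. Gaussian elimination, as in Carathéodory's theorem, reduces their support to $d+1$ points without changing the sum. Let $Y=x^t$ with probability $\alpha_t$. ∎

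*Proof of Lemma 6.* For part 1, use the binomial series
$$\psi(y+hs-z)=\psi(y-z)\sum_{j\ge0}\binom{p-1}{j}\Big(\frac h{y-z}\Big)^js^j .$$
The binomial coefficients are bounded by a constant that depends only on $p$. Also $|\psi(y-z)|\le2^{p-1}$ and $h/|y-z|\le1/2$. The coefficient of $s^j$ is therefore at most $C2^{-j}$ in absolute value, and truncating at degree $\ell$ proves the claim.

For part 2, put $\psi_J(s)=\psi(c_J+s/k-z)$. Telescoping over the cells gives
$$\psi(t-z)=\psi(-1-z)+\sum_J\big(\psi_J(s_J(t))-\psi_J(-1)\big).$$
The constant terms are multiples of $\phi_{J,0}=1$. We replace each remaining term $\psi_J(s_J(t))$ by a polynomial in $s_J(t)$.

If $|c_J-z|\ge2/k$, we use part 1. These cells contribute a total error of at most $Ck2^{-\ell}$.

For every other cell, we use the affine function that agrees with $\psi_J$ at $s=\pm1$. Its error vanishes unless $t$ is interior to $J$, which happens for at most one cell. In that case $|t-z|\le3/k$, and the error is at most $2(3/k)^{p-1}$.

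Each cell contributes coefficients of absolute sum at most $C$, which completes the proof. ∎

## Appendix B. Model-specific results

**Lemma 9 (From $L^1$ to $L^2$).** Suppose that Assumption 1 holds with $p=1$ and rational data. One can compute in polynomial time positive rational weights $\rho'$ such that $T$ is a contraction in $\|\cdot\|_{\rho',2}$ with factor $\sqrt\gamma\le(1+\gamma)/2$.

*Proof.* Let $S_{ij}=\max_a|\bar P^a_{ij}|$. Applying Assumption 1 to the unit vectors gives $\sum_i\rho_iS_{ij}\le\rho_j$. Hence
$$\nu=(I-\gamma S)^{-1}\mathbf 1=\sum_{k\ge0}\gamma^kS^k\mathbf 1$$
is well defined, rational and positive, and it satisfies $\gamma S\nu\le\nu$. By the Cauchy–Schwarz inequality,
$$(\gamma S|w|)_i^2\le(\gamma S\nu)_i\cdot\gamma\sum_jS_{ij}\frac{w_j^2}{\nu_j}\le\gamma\nu_i\sum_jS_{ij}\frac{w_j^2}{\nu_j}.$$
Multiply by $\rho_i'=\rho_i/\nu_i$ and sum over $i$. This gives $\|\gamma S|w|\|_{\rho',2}^2\le\gamma\|w\|_{\rho',2}^2$. The claim follows from $|T(u)-T(v)|\le\gamma S|u-v|$. ∎

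*Proof of Proposition 4.* We use the following result of Andersson and Miltersen (2009). Computing the values of simple stochastic games is polynomial-time Turing equivalent to computing the values of turn-based discounted stochastic games whose rewards, probabilities and discount factor are given in binary. The value of a discounted game is the unique solution of its Bellman equations, which have a maximum at the states of one player and a minimum at the states of the other.

Consider a discounted game with rewards $r_i^a$, transition probabilities $P_{ij}^a$ and value $v$. By duplicating actions, we may give all states the same action set. Let $s_i=1$ at maximizing states and $s_i=-1$ at minimizing states. Put
$$\bar r_i^a=s_ir_i^a,\qquad\bar P_{ij}^a=s_iP_{ij}^as_j .$$
With $\mathcal R$ equal to the identity, this is a factored linear model that satisfies Assumption 1 for $p=\infty$. Its solution is $u_i^*=s_iv_i$.

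Conversely, under Assumption 1 with $p=\infty$, every row of every $\bar P^a$ has absolute sum at most one. Build a game with a maximizing state $i^+$ and a minimizing state $i^-$ for each $i$, together with an absorbing state of reward zero. At $i^\pm$, action $a$ pays $\pm\bar r_i^a$. It leads to $j^\pm$ with probability $(\bar P_{ij}^a)_+$, to $j^\mp$ with probability $(\bar P_{ij}^a)_-$, and otherwise to the absorbing state. The vector that equals $\pm u_i^*$ at $i^\pm$ and zero at the absorbing state solves the Bellman equations of this game, so it is the value. ∎
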